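# A Short Proof of the Fritz John Conditions with Equality and Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Purpose and Scope

Mangasarian and Fromovitz [1] proved that the Fritz John multiplier conditions hold at every solution of a finite-dimensional programming problem with finitely many equality and inequality constraints, provided that the data are continuously differentiable. Their argument combines the implicit function theorem with Motzkin's transposition theorem. The simplest complete proof known to us is the penalty proof of McShane [2]. It needs neither tool, but it does need a separate compactness argument to show that the minimizers of the penalized problems approach the given solution.

This note proves the same theorem, under the same hypotheses, without that argument. If the objective is asked to do slightly better than its minimum, the resulting system has no solution. The length of its vector of violations is therefore positive, and hence smooth. We minimize this length plus the squared distance from the solution, with no constraints. A one-line inequality locates the minimizer, and the direction of the violation vector there supplies the multipliers.

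The devices used come from variational analysis and are credited below. The contribution is their reduction to a short proof by elementary calculus.

## 1. Introduction

The problem to be studied is

$$\text{minimize } \theta(x) \quad\text{subject to}\quad g_i(x)\leqslant 0 \ \ (i=1,\dots,m),\qquad h_j(x)=0 \ \ (j=1,\dots,k). \tag{1.1}$$

Unless stated otherwise, all functions have continuous first partial derivatives on the Euclidean space $E^n$. Either $m$ or $k$ may be zero.

John [3] treated the case $k=0$, and the general case is the main theorem of [1]. McShane's proof [2] at a solution $\bar x$ minimizes, over a closed ball about $\bar x$ and for large $N$, the function

$$\theta(x)+\|x-\bar x\|^2+N\Big(\sum_{i=1}^m \big(g_i(x)^+\big)^2+\sum_{j=1}^k h_j(x)^2\Big), \tag{1.2}$$

where $t^+=\max(t,0)$. The same scheme underlies [4] and the recent simple proofs of Haeser and Santos [5, 6]. Birbil, Frenk and Still [7] give an elementary proof based on a generalized Farkas lemma. The short proofs in [8, 9] concern equality constraints only.

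The closest earlier work is Mordukhovich's method of metric approximations [10]. In his proof of the extremal principle [11, Theorem 2.8], a positive Euclidean combination of distances to shifted sets is added to $\|x-\bar x\|^2$ and minimized. Our proof is that method applied directly to the values of $\theta$, $g_i$ and $h_j$. Shifting the objective to obtain a function that never vanishes is also the idea of Clarke's proof [12], which rests on Ekeland's principle [13]. The Euclidean form of this function is familiar in optimal control [14, Chapter 4]. We claim none of these ideas as new.

Beyond the rules of differentiation, the proof uses three facts:

- A continuous function on $E^n$ that tends to $+\infty$ at infinity attains its minimum.
- The gradient of a differentiable function vanishes at an unconstrained minimum.
- A sequence of unit vectors has a convergent subsequence.

Vectors are columns, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Section 2 contains the proof and compares it with earlier ones. Section 3 recovers the constraint qualification of [1]. The Appendix, on which nothing else depends, uses Brouwer's theorem to treat data that are continuous near the solution and differentiable at it.

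## 2. The Fritz John Conditions

We begin with an elementary smooth form of Ekeland's principle (compare [15]).

**Lemma.** *Let $\rho$ be a nonnegative differentiable function on $E^n$, and let $\bar x\in E^n$. Then there is a point $z$ with*

$$\|z-\bar x\|^2\leqslant\rho(\bar x),\qquad \nabla\rho(z)=2(\bar x-z).$$

**Proof.** The function $F(x)=\rho(x)+\|x-\bar x\|^2$ tends to $+\infty$ at infinity, so it has a minimizer $z$. Then $\|z-\bar x\|^2\leqslant F(z)\leqslant F(\bar x)=\rho(\bar x)$, and $\nabla F(z)=0$. Q.E.D.

**The Fritz John Conditions (Mangasarian and Fromovitz).** *Let the data of* (1.1) *be continuously differentiable, and let $\bar x$ be a solution. Then there are $\bar u=(\bar u_0,\dots,\bar u_m)'\in E^{m+1}$ and $\bar v\in E^k$ such that*

$$\bar u_0\nabla\theta(\bar x)+\sum_{i=1}^m\bar u_i\nabla g_i(\bar x)+\sum_{j=1}^k\bar v_j\nabla h_j(\bar x)=0, \tag{2.1}$$

$$\sum_{i=1}^m\bar u_i g_i(\bar x)=0, \tag{2.2}$$

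$$\bar u\geqslant 0,\qquad (\bar u,\bar v)\neq 0. \tag{2.3}$$

**Proof.** Put $g_0(x)=\theta(x)-\theta(\bar x)$, and for $\varepsilon>0$ let

$$r(x)=\big((g_0(x)+\varepsilon)^+,\dots,(g_m(x)+\varepsilon)^+,\ h_1(x),\dots,h_k(x)\big)'. \tag{2.4}$$

A zero of $r$ would be a feasible point with $\theta(x)<\theta(\bar x)$, so $r$ never vanishes. Since $(t^+)^2$ has derivative $2t^+$, the function $\|r\|^2$ is differentiable, and so is its positive square root $\rho=\|r\|$. Feasibility of $\bar x$ gives $\rho(\bar x)\leqslant\varepsilon\sqrt{m+1}$.

Let $z^\varepsilon$ be the point given by the Lemma, and let $(u^\varepsilon,v^\varepsilon)$ be the unit vector $r(z^\varepsilon)/\|r(z^\varepsilon)\|$. Then $u^\varepsilon\geqslant0$, and by the chain rule the conclusions of the Lemma give

$$\|z^\varepsilon-\bar x\|^2\leqslant\varepsilon\sqrt{m+1},\qquad \sum_{i=0}^m u_i^\varepsilon\nabla g_i(z^\varepsilon)+\sum_{j=1}^k v_j^\varepsilon\nabla h_j(z^\varepsilon)=2(\bar x-z^\varepsilon). \tag{2.5}$$

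Let $\varepsilon\to0$ along a sequence for which $(u^\varepsilon,v^\varepsilon)$ converges. The limit $(\bar u,\bar v)$ is a unit vector and satisfies (2.3). Since $z^\varepsilon\to\bar x$ and the gradients are continuous, (2.5) yields (2.1). Finally, if $g_i(\bar x)<0$, then $g_i(z^\varepsilon)+\varepsilon<0$ for small $\varepsilon$, so $u_i^\varepsilon=0$ and hence $\bar u_i=0$. This gives (2.2). Q.E.D.

The proof also gives the corollary in [1] about points that need not be optimal.

**Corollary.** *Let the data be continuously differentiable, and let $\bar x$ be feasible for* (1.1). *Suppose that the vectors $\nabla h_j(\bar x)$ are linearly dependent, or that no $x\in E^n$ satisfies*

$$\theta(x)<\theta(\bar x),\qquad g_i(x)<0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,k). \tag{2.6}$$

*Then* (2.1)–(2.3) *hold for some $\bar u$, $\bar v$.*

**Proof.** In the first case take $\bar u=0$, and take for $\bar v$ the coefficients of a nontrivial linear relation. In the second case the preceding proof applies. It used optimality only to exclude a zero of $r$, and any such zero would satisfy (2.6). Q.E.D.

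The theorem also holds for a local solution $\bar x$, with data continuously differentiable only near $\bar x$. Choose a closed ball about $\bar x$, of radius $\delta$, on which $\bar x$ is optimal and the data are continuously differentiable. In the Lemma, minimize $F$ over this ball. When $\varepsilon\sqrt{m+1}<\delta^2$, the inequality in (2.5) puts the minimizer in the interior, and the rest of the proof is unchanged.

We can now say precisely what has been simplified. The proof based on (1.2) has five steps:

1. Minimize over a ball, since (1.2) may be unbounded below on $E^n$.
2. Show by compactness that the minimizers approach $\bar x$. One extracts a limit point, proves that it is feasible, and uses optimality to identify it with $\bar x$.
3. Conclude that the minimizers are eventually interior, and set the gradient equal to zero.
4. Rescale the coefficients, which may be unbounded.
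5. Use compactness again to pass to the limit in the coefficients.

For problem (1.1), our proof needs no ball and no interiority argument. Step 2 is replaced by the inequality $F(z)\leqslant F(\bar x)$. Step 4 is done by the chain rule, because the gradient of the norm is a unit vector. Only one subsequence is extracted.

The saving in step 2 comes from the choice of function, and not from the exposition. The bound in (2.5) depends only on $\varepsilon$ and $m$, whereas the minimizers of (1.2) obey no bound that tends to zero independently of the data. For example, take $n=k=1$, $m=0$, $\theta(x)=-x$ and $h_1(x)=x^p$ with $p$ a positive integer, so that $\bar x=0$. The minimizer of (1.2) on $[-1,1]$ lies in $(0,\tfrac12)$ and satisfies $1-2x=2pNx^{2p-1}$. For every fixed $N$ it tends to $\tfrac12$ as $p\to\infty$.

The variational proofs cited in Section 1 have wider scope, but they need more apparatus to reach (2.1). Clarke's proof uses Ekeland's principle and the calculus of generalized gradients. A proof through the extremal principle selects nearest points, passes to a second, smooth minimization problem, and obtains normal vectors that must then be expressed through the gradients of the data. None of these steps occurs above.

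## 3. The Constraint Qualification

The second result of [1] follows by the usual direct argument, without a transposition theorem.

**The Mangasarian–Fromovitz Constraint Qualification.** *Let the data of* (1.1) *be continuously differentiable, let $\bar x$ be a solution, and let $I=\{i : 1\leqslant i\leqslant m,\ g_i(\bar x)=0\}$. Suppose that the vectors $\nabla h_j(\bar x)$ are linearly independent and that some $y\in E^n$ satisfies*

$$y'\nabla g_i(\bar x)<0\ \ (i\in I),\qquad y'\nabla h_j(\bar x)=0\ \ (j=1,\dots,k). \tag{3.1}$$

*Then* (2.1)–(2.3) *hold with $\bar u_0=1$. If $I$ is empty, $y=0$ satisfies* (3.1).

**Proof.** Take multipliers from Section 2, and suppose that $\bar u_0=0$. Every term of (2.2) is nonpositive, so $\bar u_i=0$ for $i\notin I$. Multiplying (2.1) by $y'$ gives $\sum_{i\in I}\bar u_i\,y'\nabla g_i(\bar x)=0$, and (3.1) forces $\bar u=0$. Linear independence then gives $\bar v=0$, contrary to (2.3). Hence $\bar u_0>0$, and we may divide by it. Q.E.D.

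## Appendix

Halkin [16] showed that continuity of the derivatives can be dispensed with. The proofs known to us combine a fixed point theorem with a separation argument; see [17] for one such proof and further references. The vector (2.4) gives a short proof without separation. We use Brouwer's theorem: *a continuous map of a nonempty compact convex subset of a Euclidean space into itself has a fixed point.*

**Halkin's Extension.** *Let $\bar x$ be a local solution of* (1.1). *Assume only that the data are continuous near $\bar x$ and Fréchet differentiable at $\bar x$. Then* (2.1)–(2.3) *hold for some $\bar u$, $\bar v$.*

**Proof.** Define $g_0$ and $r$ as in Section 2, with $\varepsilon=t^2$ and $t>0$. Let $A$ be the matrix whose columns are $\nabla g_0(\bar x),\dots,\nabla g_m(\bar x),\nabla h_1(\bar x),\dots,\nabla h_k(\bar x)$, and put

$$W=\{w=(u,v)\in E^{m+1}\times E^k : u\geqslant0,\ \|w\|\leqslant1\}.$$

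For small $t$, all the points $\bar x-tAw$ with $w\in W$ lie in a neighborhood on which the data are continuous and $\bar x$ is optimal. There $r$ does not vanish, so

$$w\mapsto \frac{r(\bar x-tAw)}{\|r(\bar x-tAw)\|}$$

maps $W$ continuously into itself. Let $w^t=(u^t,v^t)$ be a fixed point, necessarily a unit vector, and put $x=\bar x-tAw^t$.

Since $u_i^t=0$ unless $g_i(x)+t^2>0$, differentiability at $\bar x$ gives, as $t\to0$,

$$\begin{aligned}
0<\|r(x)\|=(w^t)'r(x)&=\sum_{i=0}^m u_i^t\big(g_i(x)+t^2\big)+\sum_{j=1}^k v_j^t h_j(x)\\
&=\sum_{i=1}^m u_i^t g_i(\bar x)-t\|Aw^t\|^2+o(t).
\end{aligned}$$

The first two terms of the last line are nonpositive, so each is $o(t)$. Thus $Aw^t\to0$ and $\sum_{i=1}^m u_i^t g_i(\bar x)\to0$. Any cluster point of the unit vectors $w^t$ as $t\to0$ satisfies (2.1)–(2.3). Q.E.D.
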